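# UNCONDITIONAL LOWER BOUNDS FOR DECOMPOSITION AND ELIMINATION METHODS FOR $l_p$ PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the rows of the problem $\min_x\|A^Tx-b\|_p$ are divided between two sites that share only $N$ unknowns. When $p=2$, one exchange of Schur complements solves the problem. This paper shows that there is no approximate substitute for this step for any fixed $p\neq2$. First, for every $\kappa\in(0,1)$ there is an $\eta>0$ such that, on certain problems with arbitrarily many rows $m$ and $N\le m^\kappa$, sites that exchange messages of at most $m^{1-\kappa}$ bits need more than $m^\eta$ messages to estimate the optimal value within a factor $m^\eta$. This bounds from below the iteration count of finite-precision reweighting methods that can be organized in this way, even if they inspect the matrix, use randomization, and solve many least-squares problems per iteration. Second, if the number of rows is unrestricted, the function of $N$ unknowns that remains after elimination can require $\exp(N^{c/\log\log N})$ bits to store within a constant factor. For $1<p<\infty$, $p\ne2$, it can require $2^{\Omega(N)}$ bits at inverse-polynomial accuracy. No complexity assumption is used. The construction also gives the lower bound $\exp(N^{c/\log\log N})$ for the uniform approximation function of $L_p$, $p\neq2$.

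**Key words.** discrete estimation, IRLS method, Schur complement, communication complexity, uniform approximation property

**AMS subject classifications.** 65K05, 68Q17, 46B28

## 1. Introduction

We consider the discrete estimation problem

$$\min_{x\in\Re^n}\|A^Tx-b\|_p,\tag{1.1}$$

where $A\in\Re^{n\times m}$, $b\in\Re^m$, and $1\le p\le\infty$ is fixed.

For $p=2$, (1.1) is a linear system. For $p=1$ or $\infty$, it is a linear program. For the remaining exponents it is usually solved through a sequence of weighted least-squares problems. Li [16] compared the iteratively reweighted least-squares (IRLS) method with a method, GNCS, whose weights involve dual multipliers. In those experiments IRLS was slow only for $p$ near one, and the iteration count of GNCS hardly depended on the size of the problem. This raises a basic question. For a fixed exponent such as $p=1.9$, can a good choice of weights make (1.1) essentially as easy as least squares?

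The known worst-case bounds grow as a power of the dimension. For fixed $p>2$, about $m^{(p-2)/(3p-2)}$ weighted solves suffice [2], [7], and $m$ can be replaced by $n$ [9]. The case $1<p<2$ follows by duality [7].

Each of the available lower bounds leaves out part of the question. Those in [1] and [5] concern proximal oracles and self-concordant barriers, and they do not apply to a method that computes other quantities from $A$. Hardness results for linear programming, such as those of Kalai, Raz, and Regev [10] for problems with preprocessing, apply to general algorithms. However, they yield lower bounds only under complexity assumptions, and they do not treat $1<p<\infty$. Communication and storage bounds [14], [15], [21] need no assumptions, but they are polynomial in the number of unknowns. For fixed finite $p$ this is unavoidable, because row sampling compresses a problem with $N$ unknowns to $N^{O(1)}$ rows [4], [6].

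In this paper we obtain unconditional bounds by looking at a property of least squares that sampling does not reproduce: unknowns can be eliminated. However many unknowns are eliminated from a sum of squares, the result is a quadratic in the $N$ that remain. We show that for $p\ne2$ the result can encode an almost exponential amount of information, even after it is distorted by a constant factor. This has three consequences.

*Iterations.* When the rows are divided between two sites that share few unknowns, a weighted least-squares solve takes one short exchange. For $p\neq2$, estimating (1.1) takes $m^{\Omega(1)}$ messages in the worst case, even if each has $m^{0.99}$ bits (Theorem 4.2). Hence no reweighting method that can be run on the two sites in finite precision has a polylogarithmic iteration count (Corollary 4.3).

*Storage.* With no bound on the number of rows, no data structure of size $\exp(N^{c/\log\log N})$ approximates every reduced objective within a constant factor (Theorem 5.1). In particular, the reduced objective cannot always be replaced by a small $l_p$ problem with auxiliary unknowns. For $1<p<\infty$ and accuracy $N^{-C}$, the bound becomes $2^{\Omega(N)}$ (Theorem 5.2).

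*Geometry of $L_p$.* The uniform approximation function $k_p(N,K)$ is the least $k$ such that every subspace of $L_p$ of dimension at most $N$ is fixed pointwise by an operator on $L_p$ of norm at most $K$ and rank at most $k$. It grows exponentially for $p=1$ [8]. For $1<p<\infty$, $p\ne2$, Bourgain [3] proved that it has no polynomial bound, gave an exponential upper bound, and left its order of growth open. Theorem 5.3 shows that it is at least $\exp(N^{c/\log\log N})$. We know of no earlier bound of this strength.

Several ingredients of the proofs are borrowed. The recursion in §3 has the form of Nisan's generator [18]. We compare it with the uniform distribution by a random self-reduction of the kind used for pseudorandom functions [13], [17]. Telescoping sums of Fourier estimates are standard in counterexamples to approximation properties [11], [20]. Lemma 4.1 is a version of the pointer-chasing bound [19], [22].

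In §2 we describe the methods under consideration. The construction is given in §3. The bounds on iterations are proved in §4, and those on storage in §5.

We end this section with some notation. The exponent conjugate to $p$ is $p'$. For $p\neq2$ we put

$$s=\min(p,p'),\qquad \delta=\frac1s-\frac12,\qquad d=\lceil1/\delta\rceil\ge2 .$$

The symbol $\log$ denotes the logarithm to base two. The symbol $\mathbf E$ denotes an expectation, which is uniform unless a distribution is indicated. The coordinate vector with index $z$ is $e_z$. A number *estimates $v$ within a factor $K$* if it lies in $[v,Kv]$.

## 2. Reweighting methods on split problems

A *split problem* is an instance of (1.1) of the form

$$\min_{x_1,x_2,y}\left\|\begin{bmatrix}A_1^Tx_1+B_1^Ty-b_1\\ A_2^Tx_2+B_2^Ty-b_2\end{bmatrix}\right\|_p,\qquad y\in\Re^N.\tag{2.1}$$

Site $i$ knows $A_i$, $B_i$, and $b_i$. The components of $y$ are the *shared unknowns*. In a *protocol*, the sites take turns sending strings of bits, and at the end one of them produces an answer. The sites have common random bits and unlimited computing power.

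Suppose that each site knows the weights and right-hand sides of its own rows. A weighted least-squares problem with the matrix of (2.1) can then be solved by block elimination. Site $i$ eliminates $x_i$ and sends the resulting quadratic in $y$, which consists of at most $(N+1)^2$ numbers. Both sites solve for $y$ and substitute back. The same exchange lets each site compute the leverage scores of its rows.

In IRLS the weight of a row depends only on its residual. In GNCS [16] it depends on the residual, the multiplier of the row, and a few global scalars. The line search of [16] locates a breakpoint at which a monotone directional derivative changes sign, and bisection does this with $O(\log m)$ global sums. Therefore an iteration of either method takes $O(\log m)$ messages of $O(N^2)$ numbers. The same holds for a Newton step on any separable barrier function.

It is natural to ask whether a site could instead send its whole *reduced objective*

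$$f(y)=\min_x\|A^Tx+B^Ty\|_p,\qquad y\in\Re^N,\tag{2.2}$$

where the right-hand side has been absorbed into $B$. A *$K$-summary of length $\ell$* is a rule that assigns a string of $\ell$ bits to every function (2.2), with any number of rows. For each $y$, a decoder that sees only $y$ and the string must estimate $f(y)$ within a factor $K$ with probability at least $2/3$. The rule and the decoder may share random bits, and their running time is unrestricted.

We use the following standard fact.

LEMMA 2.1. *Suppose that every subset $S$ of a finite set $Z$ is encoded in $\ell$ bits so that, for each $z$, membership of $z$ in $S$ can be decided with probability at least $2/3$. Then $\ell\ge|Z|/13$.*

*Proof.* Choose $S$ uniformly. Its membership bits are independent. By Fano's inequality, the encoding carries at least $1-h(1/3)>1/13$ bits of information about each of them, where $h$ is the binary entropy. □

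## 3. A new construction

Let $q\ge4$ be a power of two, and let $\mathbb F$ be the field with $q$ elements. Fix a nontrivial additive character $\chi:\mathbb F\to\{-1,1\}$. For an integer $M\ge1$, set

$$Z=\mathbb F^{d\times2^M},\qquad R=q^{d+d^2M},\qquad \epsilon=\frac{dM}q .\tag{3.1}$$

We assume that $\epsilon\le1$. Note that $\log|Z|$ is exponential in $M$, while $\log R$ is linear in $M$.

The next theorem says that $R$ measurements determine every coordinate of a vector in $\Re^Z$, up to an error that is small compared with a suitable $l_s$-norm.

THEOREM 3.1. *There are a matrix $\Phi\in\{-1,1\}^{R\times Z}$, with columns $u_z$, and a matrix $G$ with at most $R^2|Z|$ rows, such that for all $z\in Z$ and $\mu\in\Re^Z$,*

$$\|Ge_z\|_s=1,\qquad\left|\mu_z-\frac1Ru_z^T\Phi\mu\right|\le\epsilon\|G\mu\|_s.\tag{3.2}$$

The assumption $p\ne2$ enters only through the following lemma. We write the points of $\mathbb F^{2d+1}$ as $\xi=(\alpha,\beta,\gamma)$, with $\alpha,\beta\in\mathbb F^d$ and $\gamma\in\mathbb F$.

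LEMMA 3.2. *Let $g(\xi)=\sum_{\omega\in\mathbb F^{2d+1}}c_\omega\chi(\omega^T\xi)$. Then*

$$\left|\mathbf E_{\alpha,\beta}\,g(\alpha,\beta,\beta^T\alpha+1)-\mathbf E_{\alpha,\beta}\,g(\alpha,\beta,\beta^T\alpha)\right|\le\frac{\|c\|_s}q .$$

*Proof.* Consider the character indexed by $\omega=(\omega_1,\omega_2,\omega_3)$. If $\omega_3=0$, its two averages are equal. If $\omega_3\ne0$, its average over $\beta$ vanishes unless $\omega_2+\omega_3\alpha=0$. Each of its two averages then has modulus $q^{-d}$. By Hölder's inequality, the left-hand side is at most

$$2q^{-d}\|c\|_1\le2q^{-d+(2d+1)(1/2-\delta)}\|c\|_s\le2q^{-3/2}\|c\|_s,$$

where we used $d\delta\ge1$. The result follows because $q\ge4$. □

For $\varphi,z\in Z$, let $\chi_\varphi(z)=\chi(\sum_{i,j}\varphi_{ij}z_{ij})$ and $\hat\mu(\varphi)=\sum_z\mu_z\chi_\varphi(z)$. Fourier inversion gives

$$\mu_z=\mathbf E_\varphi\,\hat\mu(\varphi)\chi_\varphi(z).\tag{3.3}$$

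Our aim is to replace the uniform distribution in (3.3) by one with small support.

Choose $V_0\in\mathbb F^{d\times1}$ and $Y_1,\dots,Y_M\in\mathbb F^{d\times d}$ uniformly and independently. Define

$$W_j=Y_jV_{j-1},\qquad V_j=[\,V_{j-1},\ W_j\,],\qquad j=1,\dots,M.\tag{3.4}$$

Then $V_M\in Z$. There are $R$ choices of $(V_0,Y_1,\dots,Y_M)$. The matrix $\Phi$ has one row for each choice, namely $(\chi_{V_M}(z))_{z\in Z}$.

List the $dM$ rows of $W_1,\dots,W_M$ in order. For $0\le h\le dM$, modify (3.4) by replacing the first $h$ of these rows with independent uniform rows. Later rows are computed from the modified matrices. Let $\nu_h$ be the resulting distribution of $V_M$. Thus $\nu_0$ is the distribution that defines $\Phi$, and $\nu_{dM}$ is uniform on $Z$.

LEMMA 3.3. *Let $1\le h\le dM$ and $J=|Z|q^{d^2M}$. There are affine maps $\varphi_{h,\rho}:\mathbb F^{2d+1}\to Z$, $1\le\rho\le J$, such that, for uniform and independent $\rho,\alpha,\beta$,*

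$$\varphi_{h,\rho}(\alpha,\beta,\beta^T\alpha)\sim\nu_{h-1},\qquad\varphi_{h,\rho}(\alpha,\beta,\beta^T\alpha+1)\sim\nu_h .$$

*Proof.* Suppose that the $h$th row in the list is row $k$ of $W_j$. Call this row $v$, and write $V=V_{j-1}$. Let $\tau$ consist of rows $1,\dots,k-1$ of $W_j$, rows $k+1,\dots,d$ of $Y_j$, and the matrices $Y_{j+1},\dots,Y_M$.

In the experiments defining $\nu_{h-1}$ and $\nu_h$, the matrix $V$ is uniform, and $\tau$ is uniform and independent of $(V,v)$. Moreover, $V_M=\Psi_\tau(V,v)$, where $\Psi_\tau$ is affine and is the same map in both experiments. The only difference lies in $v$. In the first experiment $v=\beta^TV$, with $\beta$ uniform and independent of $V$. In the second, $v$ is uniform and independent of $V$.

Let $U$ and $w$ range over matrices with the shapes of $V$ and $v$. For $\rho=(\tau,U,w)$, define

$$\varphi_{h,\rho}(\alpha,\beta,\gamma)=\Psi_\tau(U+\alpha w,\ \beta^TU+\gamma w).$$

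This map is affine in $(\alpha,\beta,\gamma)$. For uniform $U$, the matrix $V=U+\alpha w$ is uniform and independent of $(\alpha,\beta,w)$. If $\gamma=\beta^T\alpha$, the second argument is $\beta^TV$. If $\gamma=\beta^T\alpha+1$, it is $\beta^TV+w$, which is uniform and independent of $V$. These are the two required distributions.

Finally, $\rho$ consists of at most $(k+d)2^{j-1}+d^2M\le d2^M+d^2M$ field elements. The number of its values therefore divides $J$, and we repeat each value equally often. □

The parameter space in Lemma 3.3 has dimension $2d+1$, regardless of the length of the row $v$. A whole row is therefore randomized by a single application of Lemma 3.2.

*Proof of Theorem* 3.1. Fix $h$ and $\rho$. Since $\varphi_{h,\rho}$ is affine, there is a linear map $L:Z\to\mathbb F^{2d+1}$ such that, with $\varphi_0=\varphi_{h,\rho}(0)$,

$$\chi_{\varphi_{h,\rho}(\xi)}(z)=\chi_{\varphi_0}(z)\,\chi(\xi^TLz).$$

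Define a matrix $G_{h,\rho}$ with $q^{2d+1}$ rows by

$$(G_{h,\rho}\mu)_\omega=\sum_{z:\,Lz=\omega}\chi_{\varphi_0}(z)\mu_z.\tag{3.5}$$

Each column has exactly one nonzero entry, and that entry is $\pm1$. Let $G$ be the stack of all these blocks, multiplied by $(dMJ)^{-1/s}$. Then $\|Ge_z\|_s=1$. The number of rows is $dMq^{d+1}R|Z|\le R^2|Z|$.

By (3.5),

$$\hat\mu(\varphi_{h,\rho}(\xi))\,\chi_{\varphi_{h,\rho}(\xi)}(z)=\chi_{\varphi_0}(z)\sum_\omega(G_{h,\rho}\mu)_\omega\,\chi(\xi^T(\omega+Lz)).$$

As a function of $\xi$, this has Fourier coefficients of $l_s$-norm $\|G_{h,\rho}\mu\|_s$. Put $a_h=\mathbf E_{\varphi\sim\nu_h}\hat\mu(\varphi)\chi_\varphi(z)$. Lemmas 3.2 and 3.3 give

$$|a_h-a_{h-1}|\le\frac1q\,\mathbf E_\rho\|G_{h,\rho}\mu\|_s.$$

Now $a_0=u_z^T\Phi\mu/R$, and $a_{dM}=\mu_z$ by (3.3). Summing over $h$ and applying Jensen's inequality, we obtain

$$|a_{dM}-a_0|\le\epsilon\,\mathbf E_{h,\rho}\|G_{h,\rho}\mu\|_s\le\epsilon\|G\mu\|_s.\qquad\square$$

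We use the theorem in two forms. For $p<2$ we use the inequality

$$\left|\mu_z-\frac1Ru_z^Ty\right|\le\epsilon\|G\mu\|_s+\|\Phi\mu-y\|_\infty\qquad(y\in\Re^R).\tag{3.6}$$

For $p>2$ we use the dual statement. By (3.2) and the Hahn–Banach theorem, there are vectors $\lambda^z$ such that

$$\frac1R\Phi^Tu_z-G^T\lambda^z=e_z,\qquad\|\lambda^z\|_{s'}\le\epsilon.\tag{3.7}$$

We also note that $(\Phi^Tu_z/R)_z=1$, and that $|(G^T\lambda)_z|\le\|\lambda\|_{s'}$ for every $\lambda$.

## 4. Lower bounds on iterations

Fix $z_0\in Z$ and a set $S\subset Z$ with $|S|=|Z|/2$. Let $\pi_1,\dots,\pi_T$ be permutations of $Z$, and let $z_t=\pi_t(z_{t-1})$. Site 1 holds the permutations with odd index, and site 2 holds the others. Bounds for this problem are usually stated for arbitrary functions [19], [22]. We need permutations, so we include a proof.

LEMMA 4.1. *Suppose that a protocol with at most $T-2$ messages, each of at most $c\geq1$ bits, decides whether $z_T\in S$ with probability at least $2/3$ on every input. Then*

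$$c+1+\ln|Z|\ge\frac{|Z|}{12^4T^5}.$$

*Proof.* Write $n=|Z|$ and $\Lambda=T(c+1+\ln n)$. Assume to the contrary that $\Lambda<n/(12T)^4$. Take the permutations to be uniform and independent. Fix the random bits so that the success probability remains at least $2/3$.

We append the answer as a message and insert empty messages as needed. We may then assume that there are $T$ messages $\sigma_1,\dots,\sigma_T$, that they determine the answer, and that $\sigma_t$ is sent by the site that does not hold $\pi_t$. Let

$$H_t=(\sigma_1,z_1,\dots,\sigma_{t-1},z_{t-1},\sigma_t).$$

Each entry of $H_t$ is a function of the earlier entries and the input of one site. Hence the inputs of the two sites are conditionally independent given $H_t$.

Let $\Delta_t$ be the expected total variation distance between the law of $z_t$ given $H_t$ and the uniform law. Then $\Delta_1=0$. For $t\ge2$, let $D(H_{t-1},z)\in[0,1]$ be the distance from uniform of the law of $\pi_t(z)$ given $H_{t-1}$. Given $H_{t-1}$, the pair $(z_{t-1},\sigma_t)$ is determined by the site that does not hold $\pi_t$, so it is independent of $\pi_t$. Therefore

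$$\Delta_t=\mathbf E\,D(H_{t-1},z_{t-1})\le\Delta_{t-1}+\mathbf E_z\mathbf E\,D(H_{t-1},z).\tag{4.1}$$

We measure entropy in natural units. The entropy of $H_{t-1}$ is at most $\Lambda$. The restriction of $\pi_t$ to a set $X$ of $k$ points has entropy at least $k\ln(n-k)$. By subadditivity of conditional entropy,

$$\sum_{z\in X}I(\pi_t(z);H_{t-1})\le k\ln\frac n{n-k}+\Lambda.$$

Choose $k=\lceil\sqrt{\Lambda n}\,\rceil\le n/2$ and average over $X$. This gives

$$\mathbf E_z\,I(\pi_t(z);H_{t-1})\le\frac{2k}n+\frac\Lambda k\le5\sqrt{\Lambda/n}.$$

By the inequalities of Pinsker and Jensen, the last term in (4.1) is at most $2(\Lambda/n)^{1/4}<1/(6T)$. Thus $\Delta_T<1/6$. The answer is a function of $H_T$, so it is correct with probability at most $1/2+\Delta_T<2/3$. This is a contradiction. □

THEOREM 4.2. *Let $1\le p\le\infty$, $p\ne2$, and $0<\kappa<1$. There is an $\eta>0$ such that the following holds for infinitely many $m$. Suppose that a protocol estimates, within a factor $m^\eta$ and with probability at least $2/3$, the optimal value of every split problem with at most $m$ rows and at most $m^\kappa$ shared unknowns. If its messages have at most $m^{1-\kappa}$ bits, then it uses more than $m^\eta$ messages in the worst case.*

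*Proof.* We encode the problem of Lemma 4.1 as a split problem with $T$ stages. The rows of stage $t$ depend only on $\pi_t$, and they belong to the site that holds $\pi_t$. The shared unknowns are $y_1,\dots,y_{T-1}\in\Re^R$. Throughout, $\zeta$ denotes the $l_p$-norm of the whole residual vector at an arbitrary point.

*Case* 1: $p<2$. Set $y_0=u_{z_0}$, and let $\Pi_te_z=e_{\pi_t(z)}$. Stage $t$ has a private unknown $\mu^t\in\Re^Z$ and the residuals

$$G\mu^t,\qquad(\Phi\mu^t-y_{t-1})/\epsilon,\qquad G\Pi_t\mu^t,\qquad(\Phi\Pi_t\mu^t-y_t)/\epsilon .$$

At stage $T$ we omit the last two groups. We also fix $\mu^T_z=0$ whenever $\pi_T(z)\notin S$.

Suppose that $z_T\in S$. Then we may choose $\mu^t=e_{z_{t-1}}$ and $y_t=u_{z_t}$, and the optimal value is at most $2T$.

Suppose that $z_T\notin S$. Put $a_t=u_{z_t}^Ty_t/R$, and consider the sequence

$$a_0,\ \mu^1_{z_0},\ a_1,\ \mu^2_{z_1},\ \dots,\ a_{T-1},\ \mu^T_{z_{T-1}}.$$

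It begins with one and ends with zero. Apply (3.6) to $\mu^t$ at $z_{t-1}$ and to $\Pi_t\mu^t$ at $z_t$. Since $(\Pi_t\mu^t)_{z_t}=\mu^t_{z_{t-1}}$, consecutive terms differ by at most $2\epsilon\zeta$. Hence the optimal value is at least $1/(4T\epsilon)$.

*Case* 2: $p>2$. Set $y_0=u_{z_0}/R$ and $y_T=0$. Stage $t$ has private unknowns $\lambda_t$ and $\lambda'_t$. Its residuals are $\lambda_t$, $\lambda'_t$, and

$$(\Phi^Ty_{t-1}-G^T\lambda_t)_z-(\Phi^Ty_t-G^T\lambda'_t)_{\pi_t(z)},\qquad z\in Z.\tag{4.2}$$

At stage $T$ we keep only those rows (4.2) for which $\pi_T(z)\in S$.

Suppose that $z_T\notin S$. Choose $\lambda_t=\lambda^{z_{t-1}}$ for all $t$. Choose $y_t=u_{z_t}/R$ and $\lambda_t'=\lambda^{z_t}$ for $t<T$, and let $\lambda'_T=0$. By (3.7), all retained rows (4.2) vanish. The optimal value is at most $2T\epsilon$.

Suppose that $z_T\in S$. Put $a_t=(\Phi^Ty_t)_{z_t}$, so that $a_0=1$ and $a_T=0$. The row (4.2) with $z=z_{t-1}$ is present at every stage, and it gives $|a_{t-1}-a_t|\le3\zeta$. Hence the optimal value is at least $1/(3T)$.

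In both cases, an estimate within a factor smaller than $1/(8T^2\epsilon)$ decides whether $z_T\in S$.

It remains to choose the parameters. Fix $M$ so that $6(1+dM)\le\kappa2^M$. Then $R^6\le|Z|^\kappa$. Let $q$ tend to infinity through powers of two, and set

$$T=\lfloor q^{1/4}\rfloor,\qquad m=R^3|Z|.$$

Define $\eta$ by $m^\eta=q^{1/5}$. By (3.1), $\eta$ depends only on $d$ and $M$.

The problems above have at most $4TR^2|Z|\le m$ rows and at most $TR\le m^\kappa$ shared unknowns. For large $q$,

$$m^\eta\le T-2,\qquad m^\eta<\frac{\sqrt q}{8dM}\le\frac1{8T^2\epsilon},\qquad m^{1-\kappa}\le\frac{|Z|}{R^3}.$$

Since $T^5\le R$ and $|Z|\ge R^6$, a protocol with at most $m^\eta$ messages would contradict Lemma 4.1 for large $q$. □

COROLLARY 4.3. *Let $p\ne2$ and $0<\kappa<1/5$. Consider a possibly randomized method for split problems with $m$ rows and at most $m^\kappa$ shared unknowns. Assume that each iteration consists of arbitrary computation at the two sites and $O(\log m)$ batches of exchanges. Assume that each batch performs at most $m^{1-5\kappa}$ weighted least-squares solves by block elimination, global sums, or global maxima, and that the numbers exchanged have at most $m^\kappa$ bits. Then the method needs $\Omega(m^\eta/\log m)$ iterations, in the worst case and for infinitely many $m$, to estimate the optimal value within a constant factor with probability $2/3$.*

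*Proof.* By §2, a batch takes two messages of $O(m^{1-2\kappa})$ bits. Apply Theorem 4.2. □

*Remark.* The corollary covers IRLS and GNCS when they are implemented as in §2 at this precision. The hard problems do not rely on extreme scaling, since their nonzero entries lie between $1/m$ and $m$ in absolute value.

## 5. Lower bounds on storage

We now turn to the reduced objective (2.2). For $K\ge1$ and $N\ge2$, define

$$\Gamma(N,K)=N^{1/(2d^2\log(4Kd\log N))}.$$

For fixed $p$ and $K$, this is $N^{\Theta(1/\log\log N)}$.

Assume that $\Gamma=\Gamma(N,K)\ge2$. Let $M=\lfloor\log\Gamma\rfloor$, and let $q$ be the least power of two exceeding $2KdM$. Then $4K<q\le4Kd\log N$ and $R\le q^{2d^2M}$. Also $d2^M\ge2^{M+1}\ge\max(4,\Gamma)$. Consequently,

$$\epsilon<\frac1{2K},\qquad R\le N,\qquad|Z|\ge16(2K)^\Gamma.\tag{5.1}$$

THEOREM 5.1. *Let $1\le p\le\infty$, $p\ne2$, and $\Gamma(N,K)\ge2$. Every $K$-summary for reduced objectives in $N$ unknowns has length at least $(2K)^{\Gamma(N,K)}$.*

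*Proof.* We associate a reduced objective $f_S$ on $\Re^R$ with each $S\subset Z$.

For $p<2$, let

$$f_S(y)=\min\left\{\|(G\mu,\ (\Phi\mu-y)/\epsilon)\|_p:\ \mu\text{ is supported on }S\right\}.$$

If $z\in S$, the choice $\mu=e_z$ gives $f_S(u_z)\le1$. If $z\notin S$, then $\mu_z=0$, and (3.6) gives $f_S(u_z)\ge1/(2\epsilon)$.

For $p>2$, let

$$f_S(y)=\min_\lambda\|(\lambda,\ (\Phi^Ty-G^T\lambda)_S)\|_p,$$

where the subscript denotes restriction to $S$. If $z\notin S$, then (3.7) gives $f_S(u_z/R)\le\epsilon$. If $z\in S$, the row indexed by $z$ equals $1-(G^T\lambda)_z$, and so $f_S(u_z/R)\ge1/2$.

In both cases the ratio of the two bounds is $1/(2\epsilon)>K$. A $K$-summary of $f_S$ therefore decides membership in $S$. The result follows from Lemma 2.1 and (5.1). □

At higher accuracy the bound becomes fully exponential. The proof is independent of §3.

THEOREM 5.2. *Let $1<p<\infty$ and $p\ne2$. There is a constant $C=C(p)$ such that every $(1+N^{-C})$-summary for reduced objectives in $N$ unknowns has length $2^{\Omega(N)}$.*

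*Proof.* Let $n$ be the largest power of two less than $N$. We use only the points

$$y^z=(1,(-1)^{z_1},\dots,(-1)^{z_n}),\qquad z\in\mathbb F_2^n.$$

The first component supplies the constants in the residuals below. All $L_p$-norms in this proof refer to uniform probability measures.

*A nonlinear unit.* Let $\sigma(t)$ be the minimizer over $v$ of

$$|v-t|^p+|v-1|^p+|v+1|^p.\tag{5.2}$$

The $l_p$ mean of three numbers is monotone in each of them and commutes with translations. Hence $\sigma$ is 1-Lipschitz. It is also odd. With $r=2^{1/(p-1)}$, direct calculation gives

$$\sigma(1)=\frac{r-1}{r+1},\qquad\lim_{t\to\infty}\frac{\sigma(t)}t=\frac1{r+1}.$$

These numbers differ because $p\ne2$. Thus $\sigma$ is not affine and, being Lipschitz, is not a polynomial. By [12], for any continuous $\sigma$ that is not a polynomial, the finite sums $g(t)=\sum_ic_i\sigma(\alpha_it+\beta_i)$ are uniformly dense in the continuous functions on any compact interval.

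Fix such a $g$, and let $t$ be a function on a finite set $\Omega$. A *$g$-layer* with input $t$ has unknowns $v_i(\omega)$, $\omega\in\Omega$. Its output is $\sum_ic_iv_i$. Its cost is the average over $\omega$ of the sum over $i$ of (5.2), with $v_i(\omega)$ in place of $v$ and $\alpha_it(\omega)+\beta_i$ in place of $t$. At minimum cost the output is $g(t)$.

For inputs with $\|t\|_{L_p}\le5$, the minimum cost is bounded independently of $\Omega$. Minimizing the cost means finding the point of least norm in an affine subspace of $L_p$. Uniform convexity of $L_p$ therefore gives the following stability property. For each $a_1>0$ there is an $a_2>0$, independent of $\Omega$ and of such $t$, for which a cost within $a_2$ of the minimum forces the output to be within $a_1$ of $g(t)$ in $L_p$.

*The problem.* Choose $g_1$ within $1/4$ of $\cos(\pi t/2)$ on $[-4,4]$. Let $L_1\ge1$ be a Lipschitz constant for $g_1$, and set $a=1/(16L_1)$. Choose $g_2$ within $a/4$ of $\operatorname{sgn}t$ for $1/2\le|t|\le3/2$. Let $L_2$ be a Lipschitz constant for $g_2$, and set $a_1=a/(4(L_2+1))$. Let $a_2$ serve for both functions, and let $C_1\ge2^p$ bound both minimum costs.

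For each dyadic interval $I\subset\{1,\dots,n\}$, we construct a function $X_I$ on $\mathbb F_2^I$ that depends linearly on $y$ and the unknowns. It is meant to approximate

$$\chi^z_I(\varphi)=(-1)^{\sum_{i\in I}\varphi_iz_i}.$$

For a single index, $X_I=\chi_I^z$ is read from $y^z$. If $I$ has halves $I'$ and $I''$, we introduce two layers. The first is a $g_1$-layer indexed by pairs $\varphi,\psi\in\mathbb F_2^I$. Its input is

$$t(\varphi,\psi)=X_{I'}(\psi')+X_{I'}(\varphi'+\psi')+X_{I''}(\psi'')+X_{I''}(\varphi''+\psi''),$$

where primes denote restrictions to the halves. The second is a $g_2$-layer indexed by $\varphi$. Its input is the average over $\psi$ of the first output, and its output is $X_I$.

For $S\subset\mathbb F_2^n$, we add a final cost at the root interval $I$. It is the $p$th power of the $L_p$ distance from $X_I$ to the span of $\{\chi_I^w:w\in S\}$.

Choose $0<\theta\le1/2$ with $2\theta C_1\le a_2$. When $|I|=2^j$, give the two layers of $I$ the weights $\theta^{2j-1}$ and $\theta^{2j}$. Give the final cost the weight $\theta_*=\theta^{2\log n+1}$. The minimum of the weighted sum is $f_S(y^z)^p$, where $f_S$ has the form (2.2).

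*Errors do not grow.* Suppose that $\|X_{I'}-\chi^z_{I'}\|_{L_p}$ and $\|X_{I''}-\chi^z_{I''}\|_{L_p}$ are at most $a$. The first input then has norm at most five. The product of four signs with sum $t$ is $\cos(\pi t/2)$. Hence, for every $\varphi$,

$$|\mathbf E_\psi\,g_1(t(\varphi,\psi))-\chi_I^z(\varphi)|\le\tfrac14+4L_1a=\tfrac12 .$$

If the first layer is within $a_2$ of its minimum cost, the second input is within $a_1$ of $\mathbf E_\psi g_1(t)$ in $L_p$, and so it also has norm at most five. If the second layer is also within $a_2$ of its minimum cost, then

$$\|X_I-\chi_I^z\|_{L_p}\le a/4+L_2a_1+a_1=a/2.\tag{5.3}$$

Now minimize the weighted sum over the closed convex set $\mathcal C$ on which $\|X_I-\chi_I^z\|_{L_p}\le a$ for all $I$. Minimizing the layers one at a time from the bottom shows that $\mathcal C$ is nonempty. The sum is coercive, so a minimizer exists.

At this minimizer, take any layer. Reset it, and then all layers above it, to their minimum-cost values. Proceeding through the layers from the bottom up, we see from (5.3) that the new point lies in $\mathcal C$. The reset layers above, together with the final cost, contribute at most $2\theta C_1$ times the weight of the chosen layer. By optimality, the chosen layer was within $2\theta C_1\le a_2$ of its minimum.

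Hence (5.3) holds for all $I$. The minimizer is therefore interior to $\mathcal C$, and by convexity it is a global minimizer. The same argument applies when the final cost is omitted. Call the minimum value in that case $F(z)$. It does not depend on $S$.

*Decoding.* On $\mathcal C$, the final cost is at most $a^p$ if $z\in S$. If $z\notin S$, it is at least $(1-a)^p$, as we see by taking the inner product with $\chi_I^z$. Thus

$$f_S(y^z)^p\le F(z)+\theta_*a^p\quad(z\in S),\qquad f_S(y^z)^p\ge F(z)+\theta_*(1-a)^p\quad(z\notin S).$$

Here $F(z)\le2nC_1$, $a\le1/16$, and $\theta_*=n^{-O(1)}$. For a suitable $C$, an estimate within a factor $1+N^{-C}$ therefore decides whether $z\in S$. Lemma 2.1 gives a length of at least $2^n/13$. □

Finally, we return to the construction of §3 and apply it to the uniform approximation function.

THEOREM 5.3. *Let $1<p<\infty$, $p\ne2$, and $\Gamma(N,K)\ge2$. Then*

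$$k_p(N,K)\ge(2K)^{\Gamma(N,K)-1}.$$

*Proof.* We use the parameters in (5.1). The space $l_p(Z)$ is isometric to the range of a norm-one projection on $L_p$, so it suffices to work in $l_p(Z)$. The rows of $\Phi$ span a subspace of dimension at most $N$. Let $P$ be an operator of norm at most $K$ that fixes this subspace pointwise.

Average the conjugates of $P$ by the translations of $Z$. The result is convolution with some $\mu\in\Re^Z$. It has norm at most $K$, and $\operatorname{tr}P=|Z|\mu_0$. It still fixes the characters that form the rows of $\Phi$, so $\Phi\mu=u_0$, the vector of ones. Since $z=-z$ in $Z$, the convolution matrix is symmetric. Its norm on $l_s(Z)$ is therefore also at most $K$.

Fix a block (3.5). Let $g=\chi_{\varphi_0}$ on $\ker L$, and let $g=0$ elsewhere. Then

$$(\mu*g)(z)=\chi_{\varphi_0}(z)\,(G_{h,\rho}\mu)_{Lz}.$$

It follows that $\|G_{h,\rho}\mu\|_s=\|\mu*g\|_s/\|g\|_s\le K$. Hence $\|G\mu\|_s\le K$, and (3.2) with $z=0$ gives $|\mu_0-1|\le\epsilon K<1/2$.

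Every eigenvalue of $P$ has modulus at most $K$. Therefore

$$\operatorname{rank}P\ge\frac{\operatorname{tr}P}K\ge\frac{|Z|}{2K},$$

and the result follows from (5.1). □

## 6. Conclusions

We have shown that elimination separates least squares from every other $l_p$ problem. For any fixed $p\ne2$, the reduced objective can carry an almost exponential amount of information at constant accuracy. As a result, reweighting methods that run on a split problem in finite precision need a power of $m$ iterations in the worst case, however the sites choose their weights. The insensitivity to problem size observed in [16] thus cannot hold for all inputs, even when $p$ is far from one.

The results have three limitations. Theorem 4.2 concerns methods that can be run as protocols, and it is not a lower bound for arbitrary parallel computation. Its exponent $\eta$ is much smaller than the exponents in the known upper bounds. Finally, we have not determined whether the factor $\log\log N$ can be removed from Theorems 5.1 and 5.3 when $1<p<\infty$.
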